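# The Mean-Covariance Projection Property by a Single Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Popescu's general projection property: every distribution with mean $A'\mu$ and covariance $A'\Sigma A$ is the image under $A'$ of a distribution with mean $\mu$ and covariance $\Sigma$. The proof applies one reflection to the space of square-integrable random variables. It involves no matrix inverse, no standardization and no expansion of a covariance matrix, and it covers every real matrix $A$ and every positive semidefinite $\Sigma$ without case distinctions. The random vector obtained is the one found by Yu, Li, Schuurmans and Szepesvári; the simplification is in the argument. Repeating the reflection also shows that a projected distribution with $N$ support points has a preimage with $\max(N,\operatorname{rank}\Sigma+1)$ support points, and none with fewer.

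## 1 Introduction

This paper gives a simple proof of the result that reduces robust mean-covariance optimization to a univariate problem.

Suppose that a decision $x\in\mathcal P\subseteq\mathbb R^n$ earns the reward $x'\mathbf R$, and that only the mean $\mu$ and covariance $\Sigma$ of the return vector $\mathbf R$ are known. We write this as $\mathbf R\sim(\mu,\Sigma)$, with bold type for random quantities and a prime for transposition. A decision maker with utility $u$ who guards against the least favorable distribution faces the problem

$$
(G)\qquad \sup_{x\in\mathcal P}\ \inf_{\mathbf R\sim(\mu,\Sigma)} E[u(x'\mathbf R)].
$$

The reward has mean $x'\mu$ and variance $x'\Sigma x$. Popescu [6, Theorem 1] proved that its distribution is subject to no other restriction, and that the same holds when $x$ is replaced by a full rank $n\times k$ matrix $A$. This *general projection property* is the main theorem of [6] and the basis of its analysis of Problem (G).

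The proof in [6] standardizes both random vectors, partitions a matrix into blocks, builds the preimage conditionally, and checks its moments block by block. The simplest proof we know in the literature is that of Yu, Li, Schuurmans and Szepesvári [8]. They write the preimage explicitly, using an independent auxiliary vector and the pseudoinverse of $A'\Sigma A$. Their approach allows singular matrices, and it also treats symmetric, unimodal and log-concave families, which we do not consider. For $k=1$, arguments of the same kind appear in Nguyen et al. [5] and in the survey of Kuhn, Shafiee and Wiesemann [2, Proposition 6.7].

Our argument combines three known ideas. The independent auxiliary vector is taken from [8]. Exchanging two vectors of equal length by reflecting along their difference is the device of Householder [1], developed for several vectors at once by Schreiber and Parlett [7]. Transforming a finite sample orthogonally so as to keep its mean and covariance underlies the simulation method of Ledermann, Alexander and Ledermann [3]; see Meucci [4] for related work on exact moment matching. We are not aware of an earlier proof of the projection property along these lines.

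**Contributions and Structure.** The earlier proofs are built so that the preimage has the right projection, and then compute its covariance. We move an existing random vector by a map that preserves all means and covariances, so this computation disappears. Section 2 gives the proof, derives the univariate reduction of Problem (G), and compares the argument with that of [8]. Section 3, which is not needed for the main theorem, shows that reflections also work without independence and yield preimages of minimal support. Section 4 concludes.

## 2 The Projection Property

Let $\mathcal M^n_{(\mu,\Sigma)}$ be the set of probability measures on $\mathbb R^n$ with mean $\mu$ and covariance $\Sigma$. For an $n\times k$ matrix $A$, put $\mu_A=A'\mu$ and $\Sigma_A=A'\Sigma A$. Then $\mathbf R\sim(\mu,\Sigma)$ implies $A'\mathbf R\sim(\mu_A,\Sigma_A)$, and the theorem is the converse.

As usual, $L^2$ is the space of square-integrable real random variables, with inner product $E[\mathbf x\mathbf y]$ and with equalities understood almost surely. The *reflection along* a finite-dimensional subspace $D\subseteq L^2$ is the linear map that negates $D$ and fixes $D^\perp$. It preserves inner products, since it only changes the sign of one of two orthogonal components. We apply it to random vectors entry by entry.

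**Theorem 1 (General Projection Property)** *Let $\mu\in\mathbb R^n$, let $\Sigma$ be a positive semidefinite $n\times n$ matrix, and let $A$ be any real $n\times k$ matrix. For every $\mathbf r\sim(\mu_A,\Sigma_A)$ there is, on a possibly enlarged probability space, a vector $\mathbf R\sim(\mu,\Sigma)$ with $A'\mathbf R=\mathbf r$. Thus $A'$ maps $\mathcal M^n_{(\mu,\Sigma)}$ onto $\mathcal M^k_{(\mu_A,\Sigma_A)}$.*

**Proof:**

Take any $\mathbf S\sim(\mu,\Sigma)$ independent of $\mathbf r$, for instance a normal vector, and let $\mathbf s=A'\mathbf S$. Then $\mathbf s$ and $\mathbf r$ are independent with the same first two moments, so $E[\mathbf s\mathbf s']=E[\mathbf r\mathbf r']$ and $E[\mathbf s\mathbf r']=\mu_A\mu_A'=E[\mathbf r\mathbf s']$. Hence

$$
E[\mathbf s-\mathbf r]=0,\qquad E[(\mathbf s+\mathbf r)(\mathbf s-\mathbf r)']=0. \tag{1}
$$

Let $T$ be the reflection along the span of the entries of $\mathbf s-\mathbf r$. It negates $\mathbf s-\mathbf r$, and by (1) it fixes the constant $1$ and $\mathbf s+\mathbf r$. Therefore $T\mathbf s=\mathbf r$.

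Set $\mathbf R=T\mathbf S$. By linearity, $A'\mathbf R=T\mathbf s=\mathbf r$. The first and second moments of $\mathbf S$ are inner products among $1,\mathbf S_1,\dots,\mathbf S_n$. Since $T$ preserves inner products and fixes $1$, we have $\mathbf R\sim(\mu,\Sigma)$. $\square$

Geometrically, (1) says that the diagonals of a rhombus are perpendicular, and $T$ flips the rhombus so that its sides $\mathbf s$ and $\mathbf r$ trade places.

The case $k=1$ gives the reduction of the inner problem in (G), which is Proposition 1 of [6].

**Proposition 1** *Let $x\in\mathbb R^n$ and let $u$ be a Borel function. With both infima taken over the distributions for which the expectation is defined,*

$$
\inf_{\mathbf R\sim(\mu,\Sigma)}E[u(x'\mathbf R)]=\inf_{\mathbf r\sim(x'\mu,\;x'\Sigma x)}E[u(\mathbf r)].
$$

**Proof:**

By Theorem 1 with $A=x$, the variables $x'\mathbf R$ on the left and $\mathbf r$ on the right range over the same set of distributions. $\square$

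**Comparison with the proof of Yu et al.** In our notation, the preimage in [8] is

$$
\mathbf R=C\mathbf r+(I-CA')\mathbf S,\qquad C=\Sigma A\,\Sigma_A^{\dagger}, \tag{2}
$$

where $\mathbf S$ is independent of $\mathbf r$ and $\dagger$ is the Moore–Penrose inverse. This is the same vector as ours. Indeed, $\mathbf s-\mathbf r$ has covariance $2\Sigma_A$, and its cross-covariance with $\mathbf S$ is $\Sigma A$. The orthogonal projection of $\mathbf S$ on the span of its entries is therefore $\frac12C(\mathbf s-\mathbf r)$, and subtracting this twice from $\mathbf S$ gives (2).

A proof based on (2) has three tasks.

1. Introduce $C$, which requires inverting $\Sigma_A$, or pseudoinverting it if it is singular.
2. Compute the mean, expand the covariance $C\Sigma_AC'+(I-CA')\Sigma(I-CA')'$, and cancel its four correction terms using $\Sigma_A^\dagger\Sigma_A\Sigma_A^\dagger=\Sigma_A^\dagger$.
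3. Show that $A'\mathbf R-\mathbf r=(I-\Sigma_A\Sigma_A^\dagger)(\mathbf s-\mathbf r)$ vanishes. For singular $\Sigma_A$ this takes a further lemma, that a centered random vector lies almost surely in the range of its covariance matrix.

The proof of Theorem 1 replaces all three by the orthogonality relations (1). It uses $A$ only through the identity $A'T\mathbf S=TA'\mathbf S$ and the matching moments of $\mathbf s$ and $\mathbf r$. Rank plays no role, because a subspace has a reflection whether or not its spanning vectors are linearly independent.

## 3 An Extension to Scenario Models

Formula (2) relies on an auxiliary vector uncorrelated with $\mathbf r$, and making it independent multiplies the number of scenarios in a discrete model. The reflection argument needs less. Independence served only to make $E[\mathbf s\mathbf r']$ symmetric, which is automatic when $k=1$. Treating the columns of $A$ one at a time gives the following two results, in which $\mu$, $\Sigma$ and $A$ are as in Theorem 1. Their proofs are in the Appendix.

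**Proposition 2** *Suppose that $\mathbf r\sim(\mu_A,\Sigma_A)$ and $\mathbf S\sim(\mu,\Sigma)$ are defined on one probability space, with arbitrary dependence. Then there is a vector $\mathbf R\sim(\mu,\Sigma)$ on that same space with $A'\mathbf R=\mathbf r$.*

**Corollary 1** *If a distribution in $\mathcal M^k_{(\mu_A,\Sigma_A)}$ has exactly $N<\infty$ support points, then the least number of support points of a preimage in $\mathcal M^n_{(\mu,\Sigma)}$ is $\max(N,\operatorname{rank}\Sigma+1)$.*

**Example 1.** Take four equally likely scenarios, and list each random variable by its four values. Let $\mu=0$, $\Sigma=I_2$ and $x=(3,4)'$, with

$$
\mathbf S_1=(1,1,-1,-1),\qquad \mathbf S_2=(1,-1,1,-1),\qquad \mathbf r=(5,5,-5,-5).
$$

The difference $\mathbf d=x'\mathbf S-\mathbf r=(2,-6,6,-2)$ has $E[\mathbf d^2]=20$, $E[\mathbf S_1\mathbf d]=-2$ and $E[\mathbf S_2\mathbf d]=4$. Reflecting along $\mathbf d$ gives

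$$
\mathbf R_1=\mathbf S_1+\tfrac15\mathbf d=\tfrac15(7,-1,1,-7),\qquad
\mathbf R_2=\mathbf S_2-\tfrac25\mathbf d=\tfrac15(1,7,-7,-1).
$$

Thus $\mathbf R\sim(0,I_2)$ and $3\mathbf R_1+4\mathbf R_2=\mathbf r$, on the original four scenarios.

## 4 Conclusions

Means and covariances are inner products, so they are unchanged by any reflection of $L^2$ that fixes the constants. One such reflection carries $A'\mathbf S$ to a prescribed independent vector with the same first two moments. This proves the general projection property for arbitrary $A$ and positive semidefinite $\Sigma$. At most $k$ reflections do the same without independence, and they give preimages of minimal support for finitely supported distributions.

## Appendix

**Proof of Proposition 2:** We use successive reflections, as in Householder triangularization [1]. Let $a_1,\dots,a_k$ be the columns of $A$. Suppose that $\mathbf S\sim(\mu,\Sigma)$ already satisfies $a_i'\mathbf S=\mathbf r_i$ for all $i<j$, which is vacuous for $j=1$. Put $\mathbf d=a_j'\mathbf S-\mathbf r_j$. Since $A'\mathbf S$ and $\mathbf r$ have the same first two moments, $E[\mathbf d]=0$ and

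$$
\begin{aligned}
E[(a_j'\mathbf S+\mathbf r_j)\,\mathbf d]&=E[(a_j'\mathbf S)^2]-E[\mathbf r_j^2]=0,\\
E[\mathbf r_i\,\mathbf d]&=E[(a_i'\mathbf S)(a_j'\mathbf S)]-E[\mathbf r_i\mathbf r_j]=0\qquad(i<j).
\end{aligned}
$$

So the reflection $T$ along the span of $\mathbf d$ fixes $1,\mathbf r_1,\dots,\mathbf r_{j-1}$ and sends $a_j'\mathbf S$ to $\mathbf r_j$. It follows that $T\mathbf S\sim(\mu,\Sigma)$ and $a_i'T\mathbf S=\mathbf r_i$ for all $i\le j$. Replace $\mathbf S$ by $T\mathbf S$ and continue until $j=k$. $\square$

**Proof of Corollary 1:** Let $\rho=\operatorname{rank}\Sigma$ and $M=\max(N,\rho+1)$. A preimage has at least $N$ support points, since its image has $N$. It also has at least $\rho+1$, since a distribution on $m$ points has a covariance matrix of rank at most $m-1$.

Conversely, by splitting atoms if necessary, realize the given distribution as a vector $\mathbf r$ on a space of $M$ points, each of positive probability. The mean-zero variables on this space form a subspace of dimension $M-1\ge\rho$, so it contains orthonormal variables $\mathbf Z_1,\dots,\mathbf Z_\rho$. Write $\Sigma=LL'$ with $L$ of size $n\times\rho$. Then $\mathbf S=\mu+L\mathbf Z\sim(\mu,\Sigma)$, and Proposition 2 supplies a preimage on the same $M$ points. $\square$
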